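# Exact large-scale conductance of a solvable two-dimensional symplectic network and comparison with scaling theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the square-lattice network model of a disordered conductor with time-reversal symmetry and spin-orbit scattering. The nodes are independent and have one particular, explicit distribution, with no small parameter. For rectangular samples of fixed shape and size $L\to\infty$, with all boundary links open, we prove that the conductance between two separated boundary arcs, divided by $(e^2/\pi h)\ln L$, converges in probability to that of a classical sheet of unit conductivity. For this model, that establishes the weak-antilocalization law with its exact coefficient, together with self-averaging and conformal invariance. Between opposite sides of a square the conductance is asymptotic to $(e^2/h)\,\pi^{-2}\ln 2\,\ln L$. The proof rests on an exact integration-by-parts formula for the distribution of the scattering matrix, which forces individual samples to obey the van der Pauw relation asymptotically.

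## I. Introduction

The size dependence of the conductance of a phase-coherent disordered sample is well understood when the sample is a wire. The transmission eigenvalues then obey the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation. Beenakker and Rejaei solved it exactly for broken time-reversal symmetry [1], and rigorous asymptotics of their solution are now available [2]. That equation treats all channels as equivalent, so it contains no information on the shape of the sample. Ref. 1 ends by posing the problem of higher dimensions.

In two dimensions, scaling theory [3] makes a sharp prediction for the symplectic class ($\beta=4$). According to Hikami, Larkin, and Nagaoka [4], a metallic sample of size $L$ behaves as an ohmic sheet of conductivity

$$\sigma(L)\simeq \frac1\pi\ln L, \tag{1.1}$$

in units of $e^2/h$. This says three things. The conductance diverges logarithmically, with a universal coefficient. It is self-averaging. Its dependence on the geometry is that of the Laplace equation, and hence is conformally invariant. The prediction comes from perturbation theory in $1/\sigma$. Can it be derived from a microscopic model at strong disorder? We show that it can, for the following model.

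The network is that of Obuse, Furusaki, Ryu, and Mudry [5]. Each cell of the square lattice holds a node with four legs, numbered counterclockwise. Leg $i$ carries an incoming amplitude $a_i$ and an outgoing amplitude $b_i$. They are related by $b=Sa$, with $S$ unitary and antisymmetric. Write $T_{ij}=|S_{ij}|^2$. We take the nodes independent, with density

$$\text{const}\times\big[(1-T_{12})(1-T_{23})\big]^{-3/2} \tag{1.2}$$

relative to the circular symplectic ensemble, which is the measure invariant under $S\mapsto VSV^T$ for unitary $V$. In that ensemble $(T_{12},T_{13},T_{14})$ is uniform on a simplex and $T_{23}=T_{14}$, so (1.2) is integrable.

Facing legs $p,q$ of neighbouring cells are joined by $a_p=b_q$, $a_q=-b_p$. The law (1.2) is invariant under a change of phase of any leg, so it does not matter which leg is called $p$. All boundary legs are open. The sample then has an antisymmetric unitary scattering matrix $S$, and the Landauer conductance between disjoint sets of boundary legs is

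$$G(A,B)=\sum_{i\in A,\;j\in B}T_{ij}.$$

**Theorem.** *Fix a rectangle with sides $1$ and $\rho$, and a conformal map $\varphi$ of it onto a disc. Take a sample of $L\times\lfloor\rho L\rfloor$ cells with the disorder (1.2), and identify its boundary with that of the rectangle by rescaling. Let $x_1,\dots,x_4$ be distinct boundary points in counterclockwise order, and put $\varphi_i=\varphi(x_i)$. Then, in probability as $L\to\infty$,*

$$\frac{G([x_1,x_2],[x_3,x_4])}{\ln L}\longrightarrow\frac1{\pi^2}\ln\left|\frac{(\varphi_3-\varphi_1)(\varphi_4-\varphi_2)}{(\varphi_3-\varphi_2)(\varphi_4-\varphi_1)}\right| . \tag{1.3}$$

*If $x_1$ and $x_2$ are not corners, then also*

$$\frac{G([x_1,x_2],[x_2,x_1])}{\ln^2L}\longrightarrow\frac1{\pi^2}. \tag{1.4}$$

Eq. (1.3) is the classical result for a sheet with conductivity (1.1).

The law (1.1) is supported by simulations [6] and by field theory [4,7]. For the orthogonal class, a recent preprint reports complete localization in two dimensions [8]. Classical crossing loops have a similar logarithmic phase, which contains an integrable point [9], and an integrable truncation of the quantum Hall network is also known [10]. We know of no earlier proof of (1.3) for a quantum model in a Wigner-Dyson class.

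Several ideas are borrowed. The density (1.2) was suggested by the Gindikin-Karpelevich factorization of integrals over flag manifolds [11]. Our integration-by-parts formula is a counterpart of the non-local conservation laws of sigma models and of the Yangian invariance of Grassmannian integrals [12]. The relation of Sec. IV is due to Thompson, Lampard, and van der Pauw for classical media [13], and Bonahon used it to characterize conformal structures [14]. Our derivation of it adapts an argument of Bohnenblust [15]. The proof does not depend on any of these works.

The paper is organized as follows. Sec. II derives the exact identities, and Sec. III derives rough bounds from them. Sec. IV proves the van der Pauw relation. It attaches to each sample a conformal structure, which at that stage could be random. In Sec. V we show that it is the Euclidean one and complete the proof. Sec. VI compares the result with scaling theory.

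Brackets $\langle\cdots\rangle$ denote the disorder average and $\|\cdot\|$ the Hilbert-Schmidt norm. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend at most on $\rho$. We abbreviate

$$\ell=\ln L,\qquad \eta=10^{-3},\qquad K=\ell^{1+\eta},\qquad \Lambda=\ell^{1-\eta/4}.$$

## II. Exact identities

### A. Integration by parts

Consider a network in the shape of a Young diagram, such as a rectangle or a staircase triangle. Number its legs $1,\dots,N$ counterclockwise from the bottom left corner. Put $\theta_i=0,\frac12,1,\frac32$ for a leg pointing down, right, up, or left. With $\delta_i$ the unit vectors, define

$$s_{ij}=\operatorname{sgn}(j-i),\qquad w_{ij}=s_{ij}-\theta_j+\theta_i,$$

$$\omega(c,c')=\tfrac12\sum_{k,l}s_{kl}c_kc'_l,\qquad [ij|kl]=\omega(\delta_i-\delta_j,\delta_k-\delta_l). \tag{2.1}$$

The bracket is the intersection number of two chords. It equals $1$ for $i<k<j<l$, vanishes for disjoint chords, and equals $\pm\frac12$ for chords with one common end. Neither the bracket nor $w$ changes if the first leg is moved to the end of the list and its $\theta$ is increased by 2.

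The complexified tangent space to the antisymmetric unitary matrices consists of all antisymmetric matrices. We can therefore define complex vector fields by

$$D_{ij}S_{kl}=[ik|jl]\,S_{ik}S_{jl}+[jk|il]\,S_{jk}S_{il}. \tag{2.2}$$

They act on the complex conjugate through $\bar S=-S^{-1}$.

**Proposition 1.** *For every smooth function $F(S)$ and all $i,j$,*

$$\big\langle D_{ij}F+w_{ij}S_{ij}F\big\rangle=0. \tag{2.3}$$

The proof occupies the next two subsections. For vectors $\alpha,\beta$, put $D_{\alpha\beta}=\sum\alpha_i\beta_jD_{ij}$ and $c_k(\alpha,a)=\alpha_k(Sa)_k+a_k(S\alpha)_k$. Eq. (2.2) becomes

$$a^T(D_{\alpha\beta}S)a'=\omega\big(c(\alpha,a),c(\beta,a')\big)+\omega\big(c(\beta,a),c(\alpha,a')\big). \tag{2.4}$$

Time reversal, $\alpha^*=\overline{S\alpha}$, satisfies $\alpha^{**}=-\alpha$ and $c(\alpha^*,a^*)=-\overline{c(\alpha,a)}$. Together with $\delta\bar S=\bar S\,\delta S\,\bar S$, this gives

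$$D_{\alpha\beta}\bar F=-\overline{D_{\alpha^*\beta^*}F}. \tag{2.5}$$

### B. A single node

Put $x=S_{12}S_{34}$, $y=S_{13}S_{24}$, $z=S_{14}S_{23}$. The Pfaffian is ${\rm Pf}=x-y+z$, and unitarity gives $T_{12}=x/{\rm Pf}$ and $T_{23}=z/{\rm Pf}$. The invariant measure is proportional to ${\rm Pf}^{-3}\prod_{k<l}dS_{kl}$. The law (1.2) is thus, locally and up to a constant, the restriction of the holomorphic form

$$[(z-y)(x-y)]^{-3/2}\prod_{k<l}dS_{kl}.$$

We must show that $D_{ij}$ has divergence $w_{ij}S_{ij}$ with respect to this form. By cyclic symmetry, three cases suffice.

- $D_{12}$ multiplies $S_{13},S_{14},S_{23},S_{24}$ by $\frac12S_{12}$, annihilates $S_{12}$, and sends $S_{34}$ to $y$. Its flat divergence is $2S_{12}$. It multiplies $z-y$ by $S_{12}$ and annihilates $x-y$. The total is $\frac12S_{12}$, as required.
- $D_{13}$ multiplies $S_{14},S_{34}$ by $\frac12S_{13}$ and $S_{12},S_{23}$ by $-\frac12S_{13}$, and annihilates the other entries.
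- $D_{11}$ sends $S_{kl}$ to $S_{1k}S_{1l}$ for $1<k<l$, and annihilates $S_{1k}$.

The last two fields have zero flat divergence and annihilate $x-y$ and $z-y$, in agreement with $w_{13}=w_{11}=0$. In all cases $D_{ij}\ln(1-T_{12})$ and $D_{ij}\ln(1-T_{23})$ are bounded. A cutoff near the singularities of (1.2) can therefore be removed by dominated convergence.

### C. Joining two legs

Suppose that the legs of an independent node are inserted, as a consecutive block, among the legs of a network. Eq. (2.3) persists, because $D_{ij}$ and $S_{ij}$ both vanish when $i$ and $j$ belong to different pieces.

We now show that (2.3) also persists when consecutive legs $p,q$ with $\theta_q=\theta_p-1$ are joined. These two operations build any Young diagram row by row.

Relabel so that $p,q$ are the last two legs, and put $\zeta=1+S_{pq}$. The phase of $S_{pq}$ is uniform, so $\zeta\ne0$ almost surely. A unit wave sent into leg $i$ of the joined network corresponds to the incoming vector

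$$\alpha=\delta_i+(S_{qi}\delta_p+S_{ip}\delta_q)/\zeta .$$

Define $\beta$ in the same way for leg $j$. The new scattering matrix is

$$S'_{ij}=S_{ij}+P+Q,\qquad P=S_{ip}S_{qj}/\zeta,\qquad Q=S_{qi}S_{pj}/\zeta,$$

and its variation is $\delta S'_{ij}=\alpha^T\delta S\,\beta$. For solutions of the joined network $c_p+c_q=0$, so the legs $p,q$ drop out of (2.4). Hence $D_{\alpha\beta}$ acts on functions of $S'$ as the new field $D'_{ij}$.

Write $s=s_{ij}$ and $\Xi=s(P+Q)+(P-Q)(2/\zeta-1)$. We have $w_{pq}=2$, $w_{ip}+w_{qj}=w_{ij}-s-1$, and $w_{iq}+w_{pj}=w_{ij}-s+1$. Therefore

$$\sum_{k,l}w_{kl}S_{kl}\alpha_k\beta_l=w_{ij}S'_{ij}-\Xi. \tag{2.6}$$

Next, $c(\alpha,\delta_p)=\alpha_qx_i$ and $c(\alpha,\delta_q)=-\alpha_py_i$, where

$$x_i=\zeta\delta_i-\delta_p-(\zeta-1)\delta_q,\qquad y_i=\zeta\delta_i-(\zeta-1)\delta_p-\delta_q .$$

Since $\omega(x_i,y_j)=\frac12\zeta(\zeta s+2-\zeta)$, Eq. (2.4) gives $D_{\alpha\beta}\zeta=-\frac12\zeta\Xi$.

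The variations of $\alpha$ are $\delta\alpha_p=(\delta S\,\alpha)_q/\zeta$ and $\delta\alpha_q=-(\delta S\,\alpha)_p/\zeta$. Inserting (2.4), we find $\sum_kD_{\delta_k\beta}\alpha_k=-\zeta^{-1}D_{\alpha\beta}\zeta$, and likewise with $\alpha,\beta$ exchanged. Thus

$$\sum_{k,l}D_{kl}(\alpha_k\beta_l)=\Xi. \tag{2.7}$$

Apply (2.3), with indices $k,l$, to $\chi\,\alpha_k\beta_lF(S')$, where $\chi$ is a smooth cutoff vanishing near $\zeta=0$. Sum over $k,l$. The terms $\Xi$ cancel, leaving the desired identity up to a term containing $D_{\alpha\beta}\chi$.

To remove the cutoff, note that $|\Xi|\lesssim(1-|S_{pq}|^2)/|\zeta|^2$. This is a Poisson kernel, and it is integrable because the phase of $S_{pq}$ is uniform. Time reversal preserves the solutions of the joined network, so by (2.5) $D_{\alpha\beta}\bar\zeta/\bar\zeta$ is integrable too. The cutoff term vanishes in the limit by dominated convergence. This proves Proposition 1.

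### D. Identities for the conductances

For a smooth matrix function $Y(S)$, put ${\rm Div}\,Y=\sum_{k,l}(D_{kl}Y_{kl}+w_{kl}S_{kl}Y_{kl})$. Neither multiplication by $S$ nor entrywise multiplication by $s$ increases the Hilbert-Schmidt norm. The vector $\sum Y_{kl}D_{kl}$ therefore has length $\lesssim\|Y\|$, and Proposition 1 gives, for real $\Phi$,

$$|\langle\Phi\,{\rm Re\,Div}\,Y\rangle|\lesssim\big\langle|\nabla\Phi|\,\|Y\|\big\rangle. \tag{2.8}$$

By mollification this holds for Lipschitz $\Phi$, with $|\nabla\Phi|$ the local Lipschitz constant. For functions of the $T_{ij}$ one has $|\nabla\Phi|^2\lesssim\sum T_{ij}(\partial\Phi/\partial T_{ij})^2$. In particular, the square root of a combination of the $T_{ij}$ with bounded non-negative coefficients has bounded gradient.

For matrices $A,B$, write $(A,B)=\sum s_{kl}A_{kl}B_{kl}$, and let $\jmath(A)$ be the diagonal of $SA-AS$. Expanding the second bracket in (2.2) gives

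$$\sum_{k,l,a,b} A_{ka}B_{bl}D_{kl}S_{ab}=\omega\big(\jmath(A),\jmath(B)\big)+\tfrac12\big[(AS,SB)+(SAS,B)+(A,SBS)+(SA,BS)\big]. \tag{2.9}$$

Let $U=S^{-1}$, and let $f,g,h$ be real functions of the legs, regarded also as diagonal matrices. Define the current vectors $\mathcal J_f=f-Tf$ and $\mathcal J_{f,g}=fTg-gTf$.

For $Y=-fUg$, apply (2.9) with $A=fU$ and $B=Ug$. The square bracket reduces to $(SfU,UgS)$. This is imaginary, because both matrices are Hermitian. By linearity, for $Y_{kl}=z_{kl}\bar S_{kl}$ with any real $z_{kl}$,

$${\rm Re\,Div}\,Y=\sum_{k,l} z_{kl}\big[w_{kl}T_{kl}-\omega(\mathcal J_{\delta_k},\mathcal J_{\delta_l})\big],\qquad\|Y\|^2=\sum_{k,l} z_{kl}^2T_{kl}. \tag{2.10}$$

To interpret this, view the boundary as a circle on which each leg occupies a unit interval. Spread $T_{ij}$ uniformly over the chords joining intervals $i$ and $j$. Conductances are then defined for arcs with real endpoints. Put $d(A)=G(A,A^c)$.

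A quadruple $(o,x,m,y)$ of points in cyclic order has two conductances,

$$u=G([o,x],[m,y]),\qquad v=G([x,m],[y,o]). \tag{2.11}$$

As $m$ runs from $x$ to $y$, the point $(u,v)$ traces a monotone curve from one axis to the other. We use three choices of $Y$, with integer endpoints for all arcs.

*Linear identity.* Take $z_{kl}=f_l-f_k$ for $k<l$, and zero otherwise. Since $\mathcal J_1=0$,

$${\rm Re\,Div}\,Y=\Delta_f:=\sum_{k<l}(f_l-f_k)w_{kl}T_{kl},\qquad\|Y\|^2=\mathcal E(f):=\sum_{k<l}(f_l-f_k)^2T_{kl}. \tag{2.12}$$

*Area identity.* For a triple $(x,y,z)$ let $A=[x,y]$ and $B=[y,z]$, and take $z_{kl}=1_A(k)1_B(l)$. Then $\|Y\|^2=G(A,B)$ and ${\rm Re\,Div}\,Y=Z-X$, where

$$Z(x,y,z)=\sum_{k\in A,\,l\in B}w_{kl}T_{kl},\qquad X(x,y,z)=\omega(\mathcal J_{1_A},\mathcal J_{1_B}). \tag{2.13}$$

By (2.1), $X$ is the total weight of the crossing pairs of chords whose four ends meet all three arcs of the triple. Sort these pairs by the arc that contains two ends. This shows that $X$ is the sum of the areas under three curves $(u,v)$, obtained by letting a fourth point run through each arc in turn. It also shows that $|\nabla X|^2\lesssim bX$, where $b$ is the total conductance among the three arcs.

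*Loop identity.* Take $Y=fUgShU$, where $f,h,g$ are the indicators of three arcs $[x_1,x_2]$, $[m_1,m_2]$, $[y,o]$ in cyclic order. Apply (2.9) to each of the factors $U,S,U$. Since the supports are disjoint,

$$\begin{aligned}{\rm Div}\,Y={}&\omega(\mathcal J_f,\mathcal J_{g,h})-\omega(\mathcal J_h,\mathcal J_{f,g})\\&+\tfrac12(fS-Sf,\,UgShU)+\tfrac12(SfUgS,\,hU-Uh)\\&-\tfrac12(SfUh,\,UgSh)+\tfrac12(fUgS,\,fShU)-\sum_{k,l}(\theta_l-\theta_k)S_{kl}Y_{kl}.\end{aligned} \tag{2.14}$$

Let $\Gamma=G([x_1,x_2],[m_1,o])+G([m_1,m_2],[y,x_2])$. Every block of $S$ between two of the three arcs has norm at most $\sqrt\Gamma$. Hence $\|Y\|\le\sqrt\Gamma$, the trace norm of $Y$ is at most $\Gamma$, and the third line of (2.14) is $O(\Gamma)$. The second line is $O(\hat K\sqrt\Gamma)$, where

$$\hat K=\max\Big(K,\ \max_A\sqrt{d(A)}\Big),$$

the maximum being over arcs with integer ends.

In the first line, the pairs of chords that both end in $[y,o]$ cancel. What remains is, up to sign,

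$$\oint u\,dv, \tag{2.15}$$

taken as $(x,m)$ runs around the rectangle $[x_1,x_2]\times[m_1,m_2]$.

### E. Concentration

Suppose that $|\langle\Phi\Delta\rangle|\lesssim\langle|\nabla\Phi|\,\|Y\|+|\Phi|E\rangle$ for all Lipschitz $\Phi$. Let $t\ge1$, and let $\mathcal N>0$ be a Lipschitz function with

$$E\lesssim\sqrt t\,\mathcal N,\qquad\|Y\||\nabla\mathcal N|\lesssim\mathcal N^2/\sqrt t,\qquad\|Y\||\nabla\Delta|\lesssim\mathcal N^2+|\Delta|\mathcal N/\sqrt t .$$

Then $|\Delta|\lesssim\sqrt t\,\mathcal N$ with probability at least $1-e^{-t}$. To see this, put $R=\Delta/\mathcal N$, $k=\lceil t\rceil$, and $\Phi=R^{2k-1}/\mathcal N$. We obtain

$$\langle R^{2k}\rangle\lesssim t\langle R^{2k-2}\rangle+\sqrt t\,\langle|R|^{2k-1}\rangle .$$

Hölder's inequality gives $\langle R^{2k}\rangle\le(Ct)^k$, and Markov's inequality gives the claim.

The following bounds thus hold, each with probability at least $1-e^{-t}$.

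For $|f|\le C$, take $\mathcal N^2=\mathcal E(f)+t$:

$$|\Delta_f|\lesssim\sqrt{t\,(\mathcal E(f)+t)}. \tag{2.16}$$

For $n$ triples whose arcs $[x,z]$ do not overlap, let $\Delta=\sum(X-Z)$. A chord affects at most two of the triples, so $\|Y\|\lesssim\sqrt n\hat K$ and $|\nabla\Delta|^2\lesssim\hat K^2(|\Delta|+n\hat K^2)$. With $\mathcal N^2=n\hat K^3$ and $t\le nK$:

$$\Big|\sum(X-Z)\Big|\lesssim\sqrt{tn\hat K^3}. \tag{2.17}$$

The loop integral has gradient $\lesssim\Gamma^{3/2}$. With $t=C\ell$ and $\mathcal N=\Gamma+\hat K^2/t$:

$$\Big|\oint u\,dv\Big|\lesssim\sqrt\ell\,\big(\Gamma+\hat K^2/\ell\big). \tag{2.18}$$

## III. Rough bounds

### A. Subnetworks

Let $S'$ be the scattering matrix of a part of the network. Call a leg of the part *common* if it is a boundary leg of the whole network, and *cut* otherwise.

Insert a phase factor $z$ for every passage through a cut leg. This does not change the law of $S$. The columns of $S$ belonging to common legs are bounded analytic functions in $|z|<1$. At $z=0$ they reduce to those of $S'$, with the convention that $S'_{ij}=0$ if $i$ is a boundary leg that is not common. Parseval's identity and unitarity now give, for common $i,j$,

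$$\langle T_{ij}\rangle\ge\langle T'_{ij}\rangle,\qquad\Big\langle\sum_k|S_{kj}-S'_{kj}|^2\Big\rangle=\Big\langle\sum_{k\ \rm cut}T'_{kj}\Big\rangle, \tag{3.1}$$

where the first sum runs over the boundary legs of the whole network.

Let $\gamma(R)$ be the mean conductance between adjacent sides of an $R\times R$ square. Let $\triangle_R$ be the triangle of cells $x,y\ge1$, $x+y\le R+1$. Apply $\langle\Delta_f\rangle=0$ in $\triangle_R$, with $f$ the indicator of the base:

$$\langle G(\text{base},\text{left side})\rangle=\langle G(\text{base},\text{right-pointing legs})\rangle=:\gamma'(R). \tag{3.2}$$

By (3.1), $\gamma(\lfloor R/2\rfloor)\le\gamma'(R)\le\gamma(R)$.

Each staircase leg of $\triangle_{R-1}$ enters an outer node of $\triangle_R$. That node sends a fixed positive fraction of the flux, on average, to its right-pointing leg. Keeping only the term of first order in $z$, we obtain for each base leg $j$

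$$\langle G(j,\text{staircase})\rangle_{\triangle_{R-1}}\lesssim\langle G(j,\text{right-pointing legs})\rangle_{\triangle_R}. \tag{3.3}$$

By (3.1), enlarging a network increases the mean flux that returns to the base. Hence

$$\langle d(\text{base})\rangle\lesssim\gamma(R) \tag{3.4}$$

in any network that contains $\triangle_{R-1}$ with its base on the boundary.

### B. Upper bound

We show that

$$\gamma(R)\lesssim\ln^2R. \tag{3.5}$$

Work in the $R\times R$ square, and let $G_0$ be the conductance from bottom to top. By (3.4), $\langle G_0\rangle\lesssim1+\gamma(R)$.

For an arc $I$ of the bottom side, let $r_I$ and $l_I$ be its conductances to the right and to the left, weighted by $|w|$. The weight is $1$ on the bottom, $\frac12$ on the adjacent sides, and $0$ on the top. Put

$$b_I=r_I+l_I,\qquad e_I=r_I-l_I,\qquad F_I=\sqrt{b_I+G_0+1}-\sqrt{G_0+1}.$$

Note that $e_I=-\Delta_{1_I}$.

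Split $I$ into halves $A,B$. Chords from $A$ to the right of $I$ cross chords from $B$ to the left of $I$. One of these two weighted conductances is therefore at most $\sqrt X$, where $X$ belongs to the triple defined by $A,B$. If it is the first, then $b_I=2r_I-e_I\le2\sqrt X+b_B+e_B-e_I$. In either case,

$$b_I\le\max(b_A,b_B)+2\sqrt X+|e_I|+|e_A|+|e_B|. \tag{3.6}$$

Let $\mathcal N^2=1+G_0+b_I+b_A+b_B$. Use (2.8) with $\Phi=e^{F_I}e_J/\mathcal N^2$ in the linear identity, for $J=I,A,B$. Use it with $\Phi=e^{F_I}/\mathcal N^2$ in the area identity. Since $F_I$ and $\mathcal N$ have bounded gradients, the quantities $e_J^2/\mathcal N^2$ and $X/\mathcal N^2$ have bounded means in the ensemble reweighted by $e^{F_I}$.

By (3.6), the mean of $F_I-\max(F_A,F_B)$ in that ensemble is bounded above. Jensen's inequality gives

$$\langle e^{F_I}\rangle\lesssim\langle e^{F_A}\rangle+\langle e^{F_B}\rangle .$$

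Iterating down to single legs, we find $\langle e^F\rangle\le R^C$ for the whole side. For the whole side we also have

$$b=F^2+2F\sqrt{G_0+1},\qquad\langle b\rangle=\gamma(R). \tag{3.7}$$

Thus $\gamma\lesssim\ln^2R+\sqrt{1+\gamma}\,\ln R$, which proves (3.5).

### C. Lower bound

Divide each side of the rectangle into dyadic arcs. Let $I$ be such an arc, and let $e$ be a pair of legs with at least one member in $I$. If both legs are on the same side, let $\lambda_I(e)$ be the fraction of $I$ lying between their midpoints. Otherwise put $\lambda_I(e)=1$. Define

$$\mathcal M_I=\sum_eT_e\lambda_I(e)\ge\tfrac12,\qquad\mathcal E_I=\sum_eT_e\lambda_I(e)^2 .$$

Two facts follow by considering each $e$ separately. First, $\mathcal M_I$ is at least the average of $\mathcal M_J$ over any generation of dyadic subarcs $J$. Second,

$$\sum_{J\subset I}|J|\,\mathcal E_J\lesssim|I|\,\mathcal M_I. \tag{3.8}$$

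We claim that, for long dyadic arcs $I_0$,

$${\rm Prob}\big(\mathcal M_{I_0}\le c\ln^2|I_0|\big)\le\exp\big(-c\ln^{3/2}|I_0|\big). \tag{3.9}$$

Fix a dyadic $I\subset I_0$ with $|I|\ge64$, and drop the subscript $I$. Choose integers $x,y,z$ independently and uniformly in the second, fourth, and sixth eighth of $I$. Write ${\rm av}$ for the average over this choice.

Call a chord short if $\lambda<1/16$, and long otherwise. The long chords have total weight $\lesssim\mathcal E$. No pair of short chords contributes to $X(x,y,z)$. A long chord that crosses a short chord over $x$ must end within the length of the short chord from $x$.

Let $H$ be $|I|$ times the Hardy-Littlewood maximal function of the endpoints of long chords. Then

$$X\lesssim\mathcal E^2+\sum_{x'\in\{x,y,z\}}H(x')\sum_{e\text{ short, over }x'}T_e\lambda(e).$$

The inner sum has average $\lesssim\mathcal E$. By the maximal inequality, $H>t$ on a fraction $\lesssim\mathcal E/t$ of the points. So $X>t^2$ on a fraction $\lesssim\mathcal E/t$ of the triples, and

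$${\rm av}\,\min(1,X/\mathcal M)\lesssim\mathcal E/\sqrt{\mathcal M}. \tag{3.10}$$

Now use (2.10) with $z_{kl}=1_{[x,y]}(k)1_{[y,z]}(l)+f_l-f_k$ for $k<l$. Here $f$ vanishes outside $I$, has slope $1/|I|$ in $I$, and jumps by $-1$ at $y$. Then $|z_{kl}|\lesssim\lambda$ and $z_{kl}w_{kl}=\lambda+O(\lambda^2)$. Hence

$$|\langle\Phi(\mathcal M-X)\rangle|\lesssim\big\langle|\Phi|\mathcal E+|\nabla\Phi|\sqrt{\mathcal E}\big\rangle .$$

Choose

$$\Phi=\frac{\Psi\chi}{\mathcal M+X},\qquad\Psi=\exp\big(-t\sqrt{\mathcal M_{I_0}}\big),\qquad\chi=\chi(\mathcal M)=\frac{a^2}{a^2+\mathcal M}.$$

Then $|\nabla\Phi|\lesssim(\Psi\chi/\mathcal M)(1+t+\sqrt{b/\mathcal M})$, where the conductance $b$ among the three arcs has ${\rm av}\,b\lesssim\mathcal M$. Average over the triple and use (3.10) and the Cauchy-Schwarz inequality:

$$\langle\Psi\chi\rangle\lesssim\Big\langle\Psi\chi\Big[\frac{\mathcal E}{\sqrt{\mathcal M}}+(1+t)^2\frac{\mathcal E}{\mathcal M^2}\Big]\Big\rangle. \tag{3.11}$$

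Multiply by $|I|/|I_0|$ and sum over $I$. By (3.8), applied to the maximal arcs with $\mathcal M<2^{j+1}$, the arcs with $2^j\le\mathcal M_I<2^{j+1}$ have $\sum|I|\mathcal E_I\lesssim2^j|I_0|$. On the left, $\chi$ is convex and decreasing, so each generation contributes at least $\chi(\mathcal M_{I_0})$. We conclude that

$$\ln|I_0|\;\langle\Psi\,\chi(\mathcal M_{I_0})\rangle\lesssim\big[a+(1+t)^2\big]\langle\Psi\rangle .$$

Take $a=c\ln|I_0|$. For $t\le c\sqrt{\ln|I_0|}$, the mean of $\sqrt{\mathcal M_{I_0}}$ in the ensemble reweighted by $\Psi$ is then $\gtrsim\ln|I_0|$. This mean equals $-\partial_t\ln\langle\Psi\rangle$. Integration over $t$ and Markov's inequality give (3.9).

### D. Typical samples

Let $c_1,\dots,c_4$ be the corners, with $[c_1,c_2]$ the bottom side. For an arc $I=[x,y]$ of the bottom side, define the weighted conductance passing over it:

$$q(I)=G([c_1,x],[y,c_2])+\tfrac12G([c_4,c_1],[y,c_2])+\tfrac12G([c_1,x],[c_2,c_3]). \tag{3.12}$$

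Define $q$ on the other sides by rotation, and put $M(x)=q([x,x])$. Let $\tau_I$ be the conductance from $I$ to the three other sides. Let $G_\times$ be the sum of the two conductances between opposite sides.

The difference $M(x)-M(y)$ equals $\Delta_f$ for $f$ the indicator of $[x,y]$. Directly from the definitions,

$$Z(y,z,x)-Z(x,y,z)=M(z)-M(y),\qquad\mathcal M_I=\bar M_I-q(I)+O(\tau_I), \tag{3.13}$$

where $\bar M_I$ is the average of $M(x)$ over $I$.

We have $d([x,y])\le2M(x)+2M(y)+G_\times$. By (3.1), (3.4), and (3.5), both $M(c_1)$ and $G_\times$ have mean $\lesssim\ell^2$. Combining this with (2.16) for all arcs shows that $\hat K=K$, except with probability $O(\ell^{-2\eta})$.

Now apply (2.16)–(2.18) with $t=C\ell$, and (3.9), and take a union bound. Except with probability $O(\ell^{-2\eta})$, a sample has all of the following properties. We then call it *typical*.

1. $d(A)\lesssim K^2$ for all arcs, and $|M(x)-M(y)|\lesssim\sqrt\ell K$ for all $x,y$.
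2. $uv\lesssim K^2$ for all quadruples. This follows from $uv\le X$.
3. $|\oint u\,dv|\lesssim\sqrt\ell\,(\Gamma+K^2/\ell)$ for all loops (2.15).
4. Put $n=\lceil\ell^{8\eta}\rceil$ and $N_0=\exp(\ell^{1-8\eta})$. Take $n$ non-overlapping triples from any integer arithmetic progression with at most $3N_0$ terms. The average of $X-Z$ over them is $O(\ell^{2-5\eta/2})$.
5. $\mathcal M_I\gtrsim\Lambda^2$ for all dyadic arcs with $e^\Lambda\le|I|<2e^\Lambda$.

In property 4 the number of configurations is at most $N^2(3N_0)^{3n}\le e^{C\ell}$, as the union bound requires. Properties 1–3 extend from integer to real endpoints, because each leg carries total weight one. We may also assume $T_{ij}>0$ for $i\ne j$. Indeed, $S_{ij}$ is a rational function of the nodes, and routing a wave along a lattice path shows that it is not identically zero.

## IV. Van der Pauw relation

This section is deterministic.

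**Proposition 2.** *In a typical sample, let $(o,x,m,y)$ be a quadruple with $Z=Z(x,y,o)\ge\frac12\ell^{2-\eta}$. Then*

$$e^{-\pi u/\sqrt{2Z}}+e^{-\pi v/\sqrt{2Z}}=1+O(\ell^{-\eta}). \tag{4.1}$$

For an arc $I=[x,y]$ not containing $o$, define its *depth* $p(I)=G([o,x],[y,o])$, and write $Z(I)=Z(x,y,o)$. If $m$ divides $I$ into $A$ and $B$, then

$$u=p(A)-p(I),\qquad v=p(B)-p(I).$$

Moving one endpoint at a time, and using $|w|\le1$, Eq. (3.13), and property 1, we find

$$|Z(I)-Z(I')|\le p(I')-p(I)+O(\sqrt\ell K)\qquad\text{for }I'\subset I. \tag{4.2}$$

Let $I_0=[x_0,y_0]$ be the arc in the proposition. For the rest of this section we measure conductances in units of $K$, and depths relative to $p(I_0)$. Put

$$\varepsilon=\ell^{-1/14},\qquad V=1/\varepsilon,\qquad\varepsilon'=\varepsilon^{1/9}.$$

Properties 2 and 3 become $uv\le C$ and $|\oint u\,dv|\lesssim\varepsilon^7(1+\Gamma)$. By (4.2), every point of $I_0$, and hence every subarc of length at most one, has depth $\gtrsim\ell^{1-2\eta}\gg V$.

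### A. Reduction to a single curve

Parametrize the curve $(u,v)$ of an arc $I$ as $u=\psi_I(u-v)$, continuing it along the axes beyond its ends. The function $\psi_I$ is non-decreasing, with slope at most one. We show that

$$\psi_I=\psi_{I_0}+O(\varepsilon)\qquad\text{if }I\subset I_0\text{ and }p(I)\le V. \tag{4.3}$$

Fix $y$, and use $a=p([x,y])$ and $b=p([m,y])$ as coordinates for $x$ and $m$. Then $v=b-a$. The function $u(a,b)$ increases in $a$, decreases in $b$, and is at most $C/(b-a)$. For a coordinate rectangle with sides at most one, on which $b-a\ge\varepsilon/2$, we have $\Gamma\lesssim1/\varepsilon$. Hence

$$\int_{b_1}^{b_2}[u(a_2,b)-u(a_1,b)]\,db+\int_{a_1}^{a_2}[u(a,b_2)-u(a,b_1)]\,da=O(\varepsilon^6). \tag{4.4}$$

Let $\bar u(a,b)$ be the mean of $u$ over $[a,a+\varepsilon^3]\times[b,b+\varepsilon]$, where $\varepsilon\le b-a\le V$. Eq. (4.4) says that $(\partial_a+\partial_b)\bar u=O(\varepsilon^2)$. Applied to narrower rectangles, it also shows that $\bar u$ differs by $O(\varepsilon)$ from the mean of $u(a,\cdot)$ over $[b,b+\varepsilon]$.

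The latter mean therefore changes by $O(\varepsilon)$ when $a$ and $b$ are shifted together by at most $V$. Such means determine a monotone curve to within $O(\varepsilon)$ in each coordinate. Outside the range $\varepsilon\le v\le V$, all the curves lie within $O(\varepsilon)$ of the axes. So $\psi_{[x,y]}=\psi_{[x_0,y]}+O(\varepsilon)$. The mirror-image argument moves $y$ to $y_0$, which proves (4.3).

### B. Composition law

Define $a\oplus b=a-\psi_{I_0}(a-b)$. This operation is non-decreasing in each argument and commutes with translations. By property 2 it lies between $\min(a,b)-C$ and $\min(a,b)$. By (4.3),

$$p(A\cup B)=p(A)\oplus p(B)+O(\varepsilon) \tag{4.5}$$

for consecutive arcs in $I_0$ whose union has depth at most $V$. We show that for some $\kappa\in[0,C]$,

$$a\oplus b=-\kappa\ln\big(e^{-a/\kappa}+e^{-b/\kappa}\big)+O(\varepsilon'), \tag{4.6}$$

where $\kappa=0$ stands for the minimum.

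Starting from $x_0$, lay down consecutive arcs of depth exactly $V$. A union of $k$ consecutive arcs of depth at least $V$ has depth at least $V-C\ln k$, by property 2. So at least $e^{cV}$ such arcs fit into $I_0$.

Define $g_1=0$ and $-g_{k+1}=(-g_k)\oplus0$. By (4.5), a union of $k$ consecutive arcs has depth $V-g_k+O(k\varepsilon)$. Grouping the arcs in different ways gives, for $jk\le1/\varepsilon$,

$$g_{jk}=g_j+g_k+O(jk\varepsilon),\qquad(-g_j)\oplus(-g_k)=-g_{j+k}+O\big((j+k)\varepsilon\big). \tag{4.7}$$

In this range $g_k\lesssim\ln k$. The increments $g_{k+1}-g_k=\psi_{I_0}(-g_k)$ are non-increasing, and hence are $O(k^{-1}\ln k)$.

Put $k_0=\varepsilon^{-1/8}$ and $f(t)=g_{\lfloor e^t\rfloor}$. For $s,t$ in the interval $[\ln k_0,2\ln k_0]$, Eq. (4.7) gives $f(s)+f(t)=f(s+t)+O(\varepsilon')$. Consequently

$$f(s)+f(t)=2f\Big(\frac{s+t}2\Big)+O(\varepsilon').$$

Subtract from $f$ the affine function that agrees with it at the ends of the interval. Every point is the midpoint of one end and another point of the interval. The supremum of the absolute difference is therefore at most half of itself plus $O(\varepsilon')$. Thus $g_k=\kappa\ln k+{\rm const}+O(\varepsilon')$ for $k_0\le k\le k_0^2$.

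The second relation in (4.7), together with translation invariance, now gives (4.6) for $|a-b|\le\kappa\ln(k_0/2)$. Beyond that range both sides are within $O(\varepsilon')$ of $\min(a,b)$, by monotonicity. This proves (4.6).

### C. Normalization

The area under the curve

$$e^{-u/\kappa}+e^{-v/\kappa}=1 \tag{4.8}$$

is $\pi^2\kappa^2/6$. We can therefore find $\kappa$ from the area identity, provided that we choose triples whose curves have negligible tails.

By *bisection* of an arc we mean division at the point where $u=v$. It increases the depth by at most $C$. Two bisections divide an arc $J$ into four quarters. The two middle quarters have conductance at most $C$ to $J^c$, since this conductance is bounded by the depths of the outer quarters relative to $J$.

Keep the middle quarter with the smaller conductance to $J^c$, and repeat the procedure inside it. After $i$ steps we have an arc $J^{(i)}$ with $G(J^{(i)},J^c)\lesssim2^{-i}$. We fix $i=\lceil3\log_2\ell\rceil$.

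All arcs used below will descend from one arc $J$ by at most $C\ln\ell$ bisections. We choose $J$ so that all such descendants have length at least $|J|/N_0$. To find it, start from $I_0$ and pass to a shorter descendant whenever one exists. Arcs of depth at most $V$ have length greater than one, so this can happen at most $2\ell^{8\eta}$ times. The depth reached is $O(\ell^{8\eta}\ln\ell)\ll V$. Each of the descendants then meets one fixed integer progression with at most $3N_0$ terms.

Take $n$ non-overlapping descendants $Q$ of $J^{(i)}$. In each, let $Q_1,Q_2,Q_3$ be the first three quarters, and choose points $x,y,z$ of the progression in $Q_1^{(i)},Q_2^{(i)},Q_3^{(i)}$. Consider one of the three curves making up $X(x,y,z)$, with running point $t$.

*Shape.* If $t\in I_0$, both coordinates are sums and differences of depths of arcs between the four points. By (4.5) and (4.6), they are within $O(\varepsilon')$ of $\kappa$ times the logarithms of two complementary cross-ratios. So the point $(u,v)$ is within $O(\varepsilon')$ of the curve (4.8). While $t$ is outside $I_0$, the coordinates vary by at most $G(J^{(i)},J^c)\lesssim\ell^{-3}$.

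*Tails.* Each coordinate is the conductance between the two arcs flanking the arc from $t$ to some $x'\in\{x,y,z\}$. It is at most $C+p(I')-p(Q)$, where $I'$ is the part of that arc lying in $Q$ next to $x'$.

Say $x'\in Q_j^{(i)}$. If $t\notin Q_j^{(i-1)}$, then $I'$ contains an outer quarter of $Q_j^{(i-1)}$, and the coordinate is $O(\ln\ell)$. If $t\in Q_j^{(i-1)}$, the other coordinate is at most $G(Q_j^{(i-1)},Q_j^c)\lesssim\ell^{-3}$. No coordinate exceeds $CK$, by property 1. The area outside a square of side $C\ln\ell$ is therefore $O(1/\ell)$.

Adding the three areas and returning to the original units, we obtain

$$X(x,y,z)=\tfrac12\pi^2\kappa^2K^2+O(K^2\varepsilon'\ln\ell).$$

On the other hand, $|Z(x,y,z)-Z(x,y,o)|\le G([x,y],[z,o])\le VK$. By (4.2) it follows that $Z(x,y,z)=Z(I_0)+O(\sqrt\ell K)$. Property 4 now yields

$$\kappa K=\pi^{-1}\sqrt{2Z(I_0)}\,\big[1+O(\ell^{-\eta})\big].$$

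Since $\varepsilon'/\kappa\lesssim\ell^{-\eta}$, Eq. (4.6) gives (4.1). This proves Proposition 2.

## V. Metallic limit

### A. An additive weight

Consider a typical sample, and let $\mu$ be any number in the range of $M(x)$. For an arc $I$ contained in one side, define

$$W(I)=\exp\Big(\pi\sqrt{2\,[\mu-q(I)]_+}\Big).$$

This weight increases with $I$. We show that it is nearly additive.

Let $I=[x,y]=A\cup B$ lie on the bottom side, and take $o=c_4$. Then $Z(x,y,o)=M(y)-q(I)$. The increment $q(A)-q(I)$ lies between $u-\tau_I$ and $u$, and $q(B)-q(I)$ lies between $v-\tau_I$ and $v$. If $\mu-q(I)\ge\ell^{2-\eta}$, we expand the square root and use Proposition 2:

$$1-C\ell^{-\eta}\le\frac{W(A)+W(B)}{W(I)}\le(1+C\ell^{-\eta})\exp\frac{\pi^2\tau_I}{\ln W(I)}. \tag{5.1}$$

Otherwise all three weights are at most $W_0=\exp(C\ell^{1-\eta/2})$.

Call $I$ *isolated* if $\tau_I\le1$. If $I$ is partitioned into $k$ arcs $J$, iteration of (5.1) along a balanced binary tree gives

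$$W(I)\le k^{C\ell^{-\eta}}\Big(\sum_J W(J)+kW_0\Big),\qquad\sum_J W(J)\le k^{C\ell^{-\eta}}\big(W(I)+2kW_0\big). \tag{5.2}$$

The second inequality requires $I$ to be isolated; the first does not.

### B. Coefficient of the logarithm

A single leg has $W\le W_0$, by property 1. The first inequality of (5.2) therefore gives $W(I)\le(|I|+1)e^{C\Lambda}$ for every $I$.

By property 5 and (3.13), an isolated dyadic arc of length between $e^\Lambda$ and $2e^\Lambda$ has $W\ge e^{c\Lambda}$. This is far larger than $L^{C\ell^{-\eta}}W_0$. The second inequality of (5.2) supplies the matching lower bound, so that

$$\ln W(I)=\ln|I|+O(\Lambda)\qquad\text{for isolated }I\text{ with }|I|\ge1. \tag{5.3}$$

A whole side has $q=0$. By property 1 it contains an isolated dyadic arc $J_0$ of length at least $L/\ell^3$. Hence

$$\pi\sqrt{2\mu}=\ell+O(\Lambda). \tag{5.4}$$

This is the coefficient in (1.1).

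We also obtain a better bound on $G_\times$. By (3.7), the exponential moment of $F$, and the Cauchy-Schwarz inequality, atypical samples contribute $O(\ell^{2-\eta})$ to $\gamma(L)$. So $\gamma(L)=\ell^2/\pi^2+O(\ell\Lambda)$.

Let $I$ be the middle half of the base of $\triangle_R$, with $R$ the shorter side of the sample. Compare this triangle with the triangles of a quarter of its size at the two ends of its base. By (3.1)–(3.3), the mean flux from $I$ to the left side and the staircase of $\triangle_{R-1}$ is

$$\lesssim\gamma'(R)-\gamma'(\lfloor R/4\rfloor)\lesssim\ell\Lambda .$$

Widening the rectangle only increases the mean conductance between its original bottom and top. After widening, a bounded number of arcs $I$ cover the original bottom. By (3.1), $\langle G_\times\rangle\lesssim\ell\Lambda$. With probability tending to one,

$$G_\times\le\ell^{2-\eta/8}. \tag{5.5}$$

### C. Self-averaging

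We now use the independence of distant nodes to improve the error in (5.3) to a constant plus $o(1)$. From here on, $\mu=\bar M_{J_0}$. Put $k_0=C_0\Lambda$, with $C_0$ so large that the error in (5.3) is at most $k_0/200$.

*Replacing $W$ by a local quantity.* Let $J$ be isolated and dyadic, with $|J|\ge Le^{-k_0}$. Let $J'$ range over its dyadic subarcs of relative length about $1/\ell$. By (5.3) and (5.4), $q(J)$ and $q(J')$ are $O(\ell\Lambda)$. Separate the chords with $\lambda_J\gtrsim1/\ell$ from the others, and use (3.13):

$$\mathcal E_J\lesssim\mathcal M_J-{\rm av}\,\mathcal M_{J'}+\mathcal M_J/\ell\lesssim\ell\Lambda .$$

Now $\bar M_J-\bar M_{J_0}=\Delta_f$, where $f$ rises linearly by one across $J$ and falls linearly by one across $J_0$. For this $f$,

$$\mathcal E(f)\lesssim\mathcal E_J+\mathcal E_{J_0}+q(J)+q(J_0)+G_\times\lesssim\ell^{2-\eta/8}.$$

Apply (2.16), with $t=3k$, to all pairs of dyadic arcs of length at least $Le^{-k}$, for all integers $k$ from $3\ln\ell$ to $k_0+1$. With probability tending to one,

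$$\ln W(J)=\pi\sqrt{2\mathcal M_J}+O\big(\sqrt k\,\ell^{-\eta/16}\big) \tag{5.6}$$

for all these $k$ and all isolated dyadic $J$ with $|J|\ge Le^{-k}$.

*Induction on the scale.* Consider the following statement, in which $a_k$ is non-random:

$$|\ln W(I)-\ln|I|-a_k|\le\epsilon k\qquad\text{for all isolated }I\text{ with }|I|\ge Le^{-k}. \tag{5.7}$$

It holds for $k=k_0$, with $\epsilon=1/200$ and $a_{k_0}=0$. Suppose that it holds at $20k$, with $\epsilon\le1/200$ and $k\ge10\ln\ell$. We show that it then holds at $k$ with $\epsilon=\ell^{-\eta/20}$, outside an event of probability $O(\ell^2e^{-2k})$.

Choose powers of two $r\in[Le^{-20k},2Le^{-20k})$ and $R\asymp Le^{-10k}$. Line each side with disjoint $R\times R$ boxes, and divide their bases into arcs $J$ of length $r$. Compute $\mathcal M'_J$ from the scattering matrix of the box alone. Let $\xi_J$ be the point of the interval $[e^{a_{20k}-k},e^{a_{20k}+k}]$ nearest to $r^{-1}\exp(\pi\sqrt{2\mathcal M'_J})$.

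Along a side, the box averages of $\xi_J$ are independent and identically distributed. Define $e^{a_k}$ to be their mean. After division by $e^{a_k}$ they are at most $e^{2k}$. By Kolmogorov's inequality, all their partial sums are then within $e^{8k}$ of their means, except with probability $O(e^{-2k})$.

The quantity $\sqrt{\mathcal M_J}$ is a weighted norm of the columns of $S$ that belong to $J$. By (3.1), (3.4), and (3.5),

$$\sum_{J\subset\text{base of a box}}\Big\langle\big(\sqrt{\mathcal M_J}-\sqrt{\mathcal M'_J}\big)^2\Big\rangle\lesssim\ell^2 .$$

Except with probability $O(\ell^2e^{-2k})$, the two square roots therefore differ by more than $e^{-k}$ for at most a fraction $e^{-6k}$ of all the arcs $J$.

Now take an isolated $I$ with $|I|\ge Le^{-k}$. It contains $\gtrsim e^{9k}$ complete bases. By the induction hypothesis, the exceptional arcs $J$ and the two end pieces of $I$ have total weight $O(e^{-k})e^{a_k}|I|$. For the other $J$, the induction hypothesis places $W(J)/r$ in the interval used to define $\xi_J$, so (5.6) gives

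$$\ln[W(J)/r\xi_J]=O\big(\sqrt k\,\ell^{-\eta/16}+e^{-k}\big).$$

Summing over $J$ and using (5.2), we find

$$\ln W(I)-\ln|I|-a_k=O\big(k\ell^{-\eta}+\sqrt k\,\ell^{-\eta/16}+e^{-k}\big).$$

This completes the induction step.

Iterate until $10\ln\ell\le k<200\ln\ell$, and call the last constant $a$. The probabilities of failure sum to $o(1)$. Applying (5.7) to $J_0$ shows that $|a_k-a|\le k/100$ at every stage. Together with (5.3), this gives $W(I)\lesssim e^aL\ell^{-5}$ for isolated arcs shorter than $L\ell^{-10}$. Longer isolated arcs have $W(I)=e^a|I|\,[1+o(1)]$.

Finally, let $I$ be any arc of a side with $\tau_I\lesssim\ell$. Halve $\tau$ repeatedly until the pieces are isolated. This takes $O(\ln\ell)$ generations. The exponents in (5.1) form a geometric series, apart from arcs with $W\le\sqrt L$, which are negligible. We arrive at

$$W(I)=e^a|I|\exp\big[O(\tau_I/\ell)+o(1)\big]+O(e^aL\ell^{-2}). \tag{5.8}$$

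### D. Conformal map

Take any sequence of samples, with $L\to\infty$, for which the preceding estimates hold. It suffices to prove (1.3) and (1.4) along a subsequence. Put

$$\kappa=\sqrt{2\mu}/\pi=[1+o(1)]\,\ell/\pi^2,\qquad W_*=e^{\pi\sqrt{2\mu}}.$$

Label the corners so that the conductance from left to right does not exceed that from bottom to top. Take $o=c_4$, and let $p_0$ be the depth of the bottom side. Define $h(x)=\pm e^{-(p-p_0)/\kappa}$, where $p$ is the depth of the arc between $c_1$ and $x$, and the minus sign applies on the left side.

The function $h$ increases along the boundary. Because $M\gg\kappa$ at $c_1$ and $o$, we have $h(c_1)=o(1)$, and in the limit $h$ covers the real line. Also $h(c_2)=1$. By (4.1) and our labelling, we may assume that $h(c_3)\to t_3\in[1,2]$.

As long as $h(x)$ and $h(y)$ stay bounded,

$$e^{-[p([x,y])-p_0]/\kappa}=h(y)-h(x)+o(1). \tag{5.9}$$

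To verify this, apply Proposition 2 to the points $o,c_1,x,y$. The largest of the three arcs between $c_1,x,y$ has depth at least $p_0-CK$, by property 2. If its depth exceeds $p_0+K$, all terms of (5.9) are $o(1)$. Otherwise (4.2) gives $Z=\mu[1+o(1)]$, and (5.9) follows from (4.1).

Conductances are sums and differences of depths. For arcs whose images under $h$ stay apart, (5.9) therefore gives

$$\frac{G([x_1,x_2],[x_3,x_4])}\kappa=\ln\left|\frac{(h_3-h_1)(h_4-h_2)}{(h_3-h_2)(h_4-h_1)}\right|+o(1), \tag{5.10}$$

where $h_i=h(x_i)$ and $h(o)=\infty$. It remains to identify $h$.

Let $I$ be an arc of the bottom side with $h(I)=[t,t+\delta]$. By (3.12) and (5.10), up to $O(\delta)+o(1)$,

$$\frac{q(I)}\kappa=\ln\frac{t(1-t)}\delta+\frac12\ln\frac1t+\frac12\ln\frac{t_3-t}{t_3(1-t)} .$$

Thus $W(I)/W_*\simeq e^{-q(I)/\kappa}\simeq\nu([t,t+\delta])$, where

$$\nu(dt)=\frac{\sqrt{t_3}\;dt}{\sqrt{|t(t-1)(t-t_3)|}}.$$

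The same computation on each of the other three sides gives the same $\nu$. We also have $\tau_I=O(\delta\kappa)$. Put $\vartheta=e^a/W_*$. Summing (5.8) over small arcs and letting $\delta\to0$, we obtain

$$\vartheta|I|=\nu(h(I))+o(1)+o(\vartheta L) \tag{5.11}$$

whenever $h(I)$ stays away from $0,1,t_3,\infty$.

Next we check that no length is lost at the corners. Let $E$ be the part of a side whose image lies within $\delta$ of the image of a corner, or beyond $\pm1/\delta$ for the corner $o$. Suppose that this corner does not merge with another one under $h$. By (5.10), $E$ has conductance $O(\kappa)$ to the two sides that do not touch the corner. The rest of the side has conductance $\kappa R_\delta$ to the adjacent side at this corner, where $R_\delta\to\infty$ as $\delta\to0$.

Moving toward the corner, cut $E$ into arcs $E_0,E_1,\dots$, each with conductance $\kappa$ to the adjacent side, except that the last may have less. There are $O(K^2/\ell)$ of them. By (3.12), $q(E_j)\ge\frac12\kappa(R_\delta+j)$. Concavity of the square root gives $W\le W_*e^{-q/\kappa}$. Summing (5.8), we find

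$$\vartheta|E|\lesssim e^{-R_\delta/2}+o(\vartheta L). \tag{5.12}$$

The two corners of the left side never merge with others. Eqs. (5.11) and (5.12), applied to that side, show that $\vartheta L$ is bounded above and below. Eq. (5.11) on the bottom side then shows that $\nu([0,1])<\infty$. Hence $t_3>1$, and (5.12) holds at all four corners.

In the limit, $h$ therefore carries $\vartheta$ times the arc length to $\nu$. But $\nu$ is the boundary length element of the Schwarz-Christoffel map from the half-plane onto a rectangle, with prevertices $0,1,t_3,\infty$. That rectangle must be similar to ours, and $h$ converges to the boundary values of the inverse map. Since cross-ratios are Möbius invariant, (5.10) is Eq. (1.3).

For points $x,y$ that are not corners, $d([x,y])-M(x)-M(y)$ involves only chords between finitely many pairs of separated arcs. It is therefore $O(\ell)$. Property 1 and (5.4) now give Eq. (1.4). This completes the proof of the theorem.

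## VI. Comparison with scaling theory

For the disorder (1.2), the three assertions contained in (1.1) hold to leading order in rectangles with open boundaries. The squared logarithm in (1.4) has the same origin. Near each of the two points where the contacts touch, every length scale $r$ contributes $\pi^{-1}\sigma(r)\,d\ln r$ to the conductance.

The area identity shows how the scaling equation arises without an expansion in $1/\sigma$. In an ohmic sheet, $X=\frac12\sigma^2$. The quantity $Z$ is linear in the transmission probabilities, and it collects $\pi^{-1}\sigma\,d\ln r$ from all shorter scales. The exact relation $\langle X\rangle=\langle Z\rangle$ thus corresponds to

$$\tfrac12\sigma(L)^2\simeq\frac1\pi\int^L\sigma(r)\,d\ln r,$$

which is the integrated form of $d\sigma/d\ln L=1/\pi$. The loop identity supplies what scaling theory assumes, namely that one scalar conductivity describes each sample.

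Several questions are left open. We have treated only one distribution of the nodes. Proposition 1 uses the exponent $-3/2$ in (1.2), and we do not prove that the result is stable under a change of this distribution. Nor do we treat reflecting boundaries or the spectral type of the infinite network.

Our error terms are also much larger than the expected conductance fluctuations, which are of order unity. Proposition 1 applies to every smooth function of $S$, and so it constrains the individual transmission eigenvalues as well. It would be interesting to extract their correlations from it, and to compare the result with the non-logarithmic repulsion found for wires in Ref. 1.
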